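# Duality and von Neumann Equilibria for Continuous Linear Programs with Stationary Random Coefficients

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

The duality theorem for continuous linear programs goes back to W. F. Tyndall [11] and N. Levinson [7]. A. Murakami and M. Yamasaki [9] proved it for bounded measurable coefficients; see also R. C. Grinold [6]. These programs describe a growing economy on a finite time interval. Over unlimited time the corresponding statement is that of J. von Neumann [10]: the greatest rate of balanced growth equals the least rate of interest, and both are realized by an equilibrium. For a stationary random technology the existence of an equilibrium was open for more than thirty years (see [2]). I. V. Evstigneev and K. R. Schenk-Hoppé [4] established it in discrete time, with a finite-dimensional state and a uniform reachability condition.

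Here we prove it in continuous time for the programs of [9] with stationary ergodic coefficients. Besides the conditions of [9], we require only that the technology be irreducible and able to expand. The memory may be infinite, and decisions may be restricted by any stationary flow of information. Irreducibility concerns only the zero patterns of the coefficients: no lower bound on outputs and no moment condition on reachability times is imposed. The equilibrium uses no auxiliary randomization. The full statement is Theorem 5.

Let $(\Omega,\mathcal F,P)$ be a standard Borel probability space with a measurable, measure-preserving, ergodic flow $\theta_t$. Let the $\sigma$-fields $\mathcal F_t=\theta_t^{-1}\mathcal F_0$ increase with $t$ and generate $\mathcal F$. Measurability with respect to them is understood modulo null sets, and $E_t=E(\,\cdot\mid\mathcal F_t)$. The choice $\mathcal F_0=\mathcal F$ means perfect foresight. We write $f(\theta_t)$ for $f\circ\theta_t$. All components of the vector $e$ equal 1, and $|z|=\sum|z_j|$.

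There are $n$ goods and $m$ activities. The $n\times m$ input and output matrices are
$$B(t)=B(\theta_t\omega),\qquad K(t,s)=k(\theta_t\omega,t-s)\quad(s<t),$$
where $B$ is $\mathcal F_0$-measurable and $k$ is $\mathcal F_0\otimes\text{Borel}$-measurable. The first two standing assumptions are those of [9].

**(N.1)** *All entries of $B$ and $K$ lie in $[0,\mu]$.*

**(N.2)** *Every nonzero entry of $B$ is at least $\beta>0$, and every column of $B$ has a nonzero entry.*

Put $\rho=\mu/\beta$ and $Ky(t)=\int_{-\infty}^tK(t,s)y(s)\,ds$. For a fixed $\omega$, a *plan* is a measurable function $y\ge0$ on the real line such that
$$Z_y(t)=\int_{-\infty}^t|y(s)|\,ds<\infty,\qquad By\le Ky\quad\text{a.e.}$$
A plan satisfies $y_j\le\rho Z_y$. Hence $Z_y$ is everywhere positive unless $y=0$.

Good $i$ is an *input* of activity $j$ at time $s$ if $b_{ij}(s)>0$. A measurable set $J$ of dated goods $(t,i)$ is *closed* if, for almost all $s<t$ and all $i,j$, it contains $(t,i)$ whenever $k_{ij}(t,s)>0$ and all inputs of $j$ at time $s$ belong to $J$.

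**(N.3)** (Irreducibility.) *For almost every $\omega$, each closed set which contains $\{(t,i):(Ky)_i(t)>0\}$ for some nonzero plan $y$ has null complement.*

For example, (N.3) holds if all entries of $K(t,s)$ are positive for $0<t-s<1$. It also holds if the zero patterns of $B$ and $K$ are constant and irreducible in the sense of Gale [5].

Let $\Lambda_T$ be the supremum of $E\log(1+\int_0^T|y|)$ over adapted $y\ge0$ satisfying
$$B(t)y(t)\le\mu e+\int_0^tK(t,s)y(s)\,ds\quad\text{on }[0,T].\tag{1}$$
Under perfect foresight, $\Lambda_T=E\log(1+N)$, where $N$ is the value in [9] for $a=e$, $c=\mu e$.

**(N.4)** (Expansion.) $\lambda=\limsup_{T\to\infty}\Lambda_T/T>0$.

A *balanced plan* is an $\mathcal F_0$-measurable $v:\Omega\to[0,\rho]^m$ with $E|v|>0$ such that
$$w(t)=Z(t)v(\theta_t),\qquad Z(t)=\exp\int_0^t|v(\theta_s)|\,ds,$$
is almost surely a plan. Its *growth rate* is $E|v|$. By the ergodic theorem $Z(-\infty)=0$, so $Z=Z_w$.

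A *price system* is an $\mathcal F_0$-measurable pair $(u,r)$, where $r$ is a bounded scalar and $u\ge0$ is an $n$ vector, not almost surely zero, such that
$$uB\ge p:=E_0\int_0^\infty x(t)K(t,0)\,dt,\qquad x(t)=\frac{u(\theta_t)}{Y(t)},\quad Y(t)=\exp\int_0^tr(\theta_s)\,ds.$$
Its *interest rate* is $Er$. Choose a jointly measurable version of
$$\pi(s)=E_0\int_0^\infty x(t)K(t,s)\,dt\qquad(s\le0).$$
It is finite almost everywhere, because $E_s[Y(s)\pi(s)]\le u(\theta_s)B(s)$. The *value* of a function $y\ge0$ at time $t$ is
$$V_t(y)=Y(t)^{-1}\int_{-\infty}^t\pi(s-t,\theta_t\omega)\cdot y(s)\,ds\in[0,\infty].$$

A *von Neumann equilibrium* is a balanced plan $v$ together with a price system $(u,|v|)$ such that $V_t(w)=1$ a.s. for every $t$, and
$$u\cdot(Kw-Bw)(0)=0,\qquad (uB-p)\cdot v=0\quad\text{a.s.}\tag{2}$$
Thus goods in surplus are free and unprofitable activities are not used.

## § 2. Generalized balanced plans

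We begin by allowing auxiliary randomization. It will be removed in § 5.

Let $\Xi$ be the set of measurable functions $\xi:\mathbb R\to[0,\rho]^m$, which is compact and metrizable in the weak* topology. Put $\theta_t\xi=\xi(\cdot+t)$, and let $\Xi_t$ be the $\sigma$-field generated by the restriction of $\xi$ to $(-\infty,t]$.

A law $P(d\omega)Q_\omega(d\xi)$ on $\Omega\times\Xi$ is *causal* if $Q_\omega(A)$ is $\mathcal F_t$-measurable for all $t$ and $A\in\Xi_t$. Integration against $Q_\omega$ then takes $\mathcal F_t\otimes\Xi_t$-measurable functions to $\mathcal F_t$-measurable functions. An *extension* is the space $\Omega\times\Xi$ with this filtration and a causal, invariant, ergodic law.

An extension has the same numbers $\Lambda_T$ as $\Omega$. Indeed, integration against $Q_\omega$ preserves (1), and by Jensen's inequality it does not decrease the objective. So an extension satisfies (N.1)–(N.4) with the same $\lambda$.

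**THEOREM 1.** *No balanced plan has growth rate greater than $\lambda$. Some extension carries a balanced plan of growth rate $\lambda$.*

**PROOF.** A balanced plan satisfies (1), so $TE|v|=E\log Z(T)\le\Lambda_T$. This proves the first assertion.

For $\xi\in\Xi$ put $Z(t)=\exp\int_0^t|\xi|$ and $w=Z\xi$. Let $\mathcal M$ be the set of causal laws under which
$$B(t)w(t)\le\mu Z(s)e+\int_s^tK(t,s')w(s')\,ds'\quad\text{for all $s$ and a.e. }t>s.\tag{3}$$
Give $\mathcal M$ the weak* topology of the dual of $L^1(P;C(\Xi))$. Taking $s$ rational and integrating over rational intervals, we express (3) by countably many inequalities $f\le0$, with $f$ bounded, measurable in $\omega$ and continuous in $\xi$. Causality means that $(g-E_tg)\psi$ has mean zero for bounded $g(\omega)$ and continuous $\Xi_t$-measurable $\psi(\xi)$. Both conditions are closed. Hence $\mathcal M$ is compact and convex, and the flow preserves it.

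Take $y$ in (1) with objective at least $\Lambda_T-1$. Put $\xi(t)=y(t)/(1+\int_0^t|y|)$ on $[0,T]$ and $\xi=0$ elsewhere. The law of $(\omega,\xi)$ belongs to $\mathcal M$. Under the average of its shifts over $[0,T]$, the mean of $\log Z(1)$ is at least $(\Lambda_T-1-m\rho)/T$. A suitable cluster point as $T\to\infty$ is therefore an invariant law with $E\log Z(1)\ge\lambda$. This continuous affine functional attains its maximum over the invariant members of $\mathcal M$ at an extreme point.

That extreme point is ergodic. In fact, an invariant event belongs to every $\mathcal F_t\otimes\Xi_t$, as one sees by approximating it and shifting the approximations backwards. Its $Q_\omega$-probability is constant, since $P$ is ergodic. Conditioning on it therefore gives another invariant member of $\mathcal M$.

Put $v(\xi)=\limsup_k k\int_{-1/k}^0\xi$, componentwise. Then $v(\theta_t\xi)=\xi(t)$ a.e. and $E|v|\ge\lambda>0$. Letting $s\to-\infty$ in (3) shows that $w$ is a plan. Its rate is $\lambda$ by the first assertion. ∎

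## § 3. Supporting prices

Fix a balanced plan $v$, with its processes $w$ and $Z$. Call a process $y\ge0$ *admissible* if $y/Z$ is adapted and $Z_y$ is finite. The shifts
$$S_ay(t,\omega)=Z(a,\omega)\,y(t-a,\theta_a\omega)$$
preserve admissibility, commute with $B$ and $K$, and fix $w$. Define the *defect*
$$\delta_t(y)=Z(t)^{-1}\int_{-\infty}^t|(w-y)^+|\,ds .$$
It is convex and nonincreasing in $y$, and $\delta_t(S_ay)=\delta_{t-a}(y)\circ\theta_a$.

A *history* is an integrable function $y'\ge0$ vanishing on $[0,\infty)$. An admissible $y$ vanishing on $(-\infty,0)$ is *$d$-robust* if, almost surely, every history $y'$ with $\delta_0(y')\le d$ satisfies
$$By\le K(y'+y)\quad\text{a.e. on }[0,\infty).$$

Condition (N.2) enters through the following counterpart of the truncation of prices in [7] and [9].

**LEMMA 1.** *Let $z,f\ge0$ be vectors and $A\ge0$ a scalar. If $Bz\le f+\beta Ae$, then $B(z-Ae)^+\le f$.*

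**PROOF.** Consider row $i$. If $z_j\le A$ whenever $b_{ij}>0$, the new left side is zero. Otherwise the left side has decreased by at least $\beta A$. ∎

The next lemma shows that, with high probability, a small defect in the history costs at most a factor 2 for all time.

**LEMMA 2.** *For every $\varepsilon>0$ there are $d\in(0,1)$ and a $d$-robust process $\tilde w$ such that, with probability at least $1-\varepsilon$, $\delta_t(2\tilde w)\to0$ as $t\to\infty$.*

**PROOF.** Put $\alpha=E|v|/3$. Choose $\kappa>0$ so small that the event $U=\{0<v_j<\kappa\text{ for some }j\}$ satisfies $2m\rho P(U)<\alpha$. Put
$$\varphi(t)=\tfrac12(1+e^{-\alpha t}),\qquad h=\frac1{2m\rho},\qquad c=\tfrac12(1-e^{-\alpha h}),$$
$$A(t)=2\rho d\exp\Big(2m\rho\int_0^t1_U(\theta_s)\,ds\Big),\qquad \tau=\inf\{t\ge0:A(t)>c\kappa e^{-\alpha t}Z(t)\}.$$
By the ergodic theorem, $A(t)e^{\alpha t}/Z(t)\to0$. Hence $P(\tau=\infty)\ge1-\varepsilon$ for small $d$. Define $\tilde w=(\varphi w-Ae)^+$ on $[0,\tau)$ and $\tilde w=0$ elsewhere.

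Let $\delta_0(y')\le d$ and $0\le t<\tau$. Then
$$B(t)\varphi(t)w(t)\le K(y'+\tilde w)(t)+\mu\Delta e,\qquad \Delta=d+\int_0^t|(\varphi(t)w(s)-\tilde w(s))^+|\,ds.$$
The $j$th component of the last integrand vanishes if $w_j(s)=0$, and is always at most
$$\big(A(s)-(\varphi(s)-\varphi(t))w_j(s)\big)^+\le A(s).$$
If $s\le t-h$, then $\varphi(s)-\varphi(t)\ge ce^{-\alpha s}$. If moreover $\theta_s\omega\notin U$, then either $w_j(s)=0$ or $w_j(s)\ge\kappa Z(s)$, and the component vanishes in both cases. Consequently
$$\Delta\le d+m\int_0^tA(s)1_U(\theta_s)\,ds+mhA(t)=A(t)/\rho .$$
By Lemma 1, $\tilde w$ is $d$-robust. On $\{\tau=\infty\}$ we have $\delta_t(2\tilde w)\le(1+2m\int_0^tA)/Z(t)\to0$. ∎

An optimal balanced plan cannot be turned into a large multiple of itself, except with small probability. The proof uses the familiar device of repeatedly staking half of one's capital.

**LEMMA 3.** *Suppose $E|v|=\lambda$. Let $w'$ be an admissible plan equal to $w$ on a nonrandom left half-line. Then*
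$$P\big(\delta_t(w'/32)\to0\big)\le\tfrac14 .$$

**PROOF.** After a shift, $w'=w$ on $(-\infty,0)$. Denote the probability by $p_0$. Fix $\varepsilon>0$, and take $d$ and $\tilde w$ from Lemma 2. Choose $a>0$ with
$$P\big(\delta_a(w'/32)+2/Z(a)\le d\big)\ge p_0-\varepsilon.$$
Put $A(t)=\rho d'e^{m\rho t}$, where $d'\in(0,1)$ is so small that $m\int_0^aA\le1$. Let $y=0$ before time 0 and $y=(w'-Ae)^+$ on $[0,a)$. Then
$$\delta_a(y/32)\le\delta_a(w'/32)+2/Z(a).$$
After time $a$, put $y=32S_a\tilde w$ if $\delta_a(y/32)\le d$, and $y=0$ otherwise.

The process $y$ is $d'$-robust. Before time $a$ this follows from Lemma 1 and the identity $\beta A(t)=\mu(d'+m\int_0^tA)$. After time $a$ it follows from the robustness of $\tilde w$. Moreover, for sufficiently large $R$ the event
$$G=\{\delta_t(y/16)\le d'\text{ for all }t\ge R\}$$
has probability at least $p_0-3\varepsilon$.

Define admissible plans $w^k\ge2^{-k}w$ recursively, starting with $w^0=w$. Let $\gamma_k$ be the greatest $\gamma$ with $\delta_{kR}(w^k/\gamma)\le d'$. It is finite, $\mathcal F_{kR}$-measurable, and at least $2^{-k}$. Put
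$$w^{k+1}=w^k\ \text{ before }kR,\qquad w^{k+1}=\tfrac12\big(w^k+\gamma_kS_{kR}y\big)\ \text{ from }kR\text{ on}.$$
This is a plan by the robustness of $y$.

For $j<k$ we have $w^k\ge2^{j-k}\gamma_jS_{jR}y$. Thus $\theta_{jR}\omega\in G$ implies $2^k\gamma_k\ge16\cdot2^j\gamma_j$. By induction $2^k\gamma_k\ge16^{N_k}$, where $N_k$ is the number of such $j<k$. Also $Z_{w^k}(kR)\ge(1-d')\gamma_kZ(kR)$ and $Z_{w^k}(0)=1$. Since $w^k$ satisfies (1),
$$\Lambda_{kR}\ge\log(1-d')+kR\lambda+k\big(P(G)\log16-\log2\big).$$
Letting $k\to\infty$ gives $P(G)\le1/4$. Finally let $\varepsilon\to0$. ∎

We use two classical results.

* If $\Phi$ is sublinear on a real vector space and $\mathcal C$ is a nonempty convex subset, there is a linear $L\le\Phi$ with $\inf_{\mathcal C}L=\inf_{\mathcal C}\Phi$ (Mazur–Orlicz [8]).
* A positive functional on $L^\infty(P)$ is the sum of a positive integral functional and a positive functional carried by sets of arbitrarily small probability (Yosida–Hewitt [12]).

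The use of the second result to obtain prices is well known; see Bewley [3].

**THEOREM 2.** *If $v$ is a balanced plan of growth rate $\lambda$, there is a price system of the form $(u,|v|)$.*

**PROOF.** For an $\mathcal F_0$-measurable $n$ vector $f$, let $C_R(f)$ be the infimum of the constants $C\ge0$ for which some admissible $y$ equals $Cw$ on a nonrandom left half-line and satisfies
$$(Ky-By)(t)\ge1_{[0,R]}(t)Z(t)f(\theta_t)\quad\text{a.e.}\tag{4}$$
The functional $C_R$ is monotone and sublinear, with values in $[0,\infty]$, and vanishes for $f\le0$. Adding shifts gives $C_R(f)\le\lceil R\rceil C_1(f^+)$. Hence
$$\mathcal I=\{f:C_1(f^++f^-)<\infty\}$$
is a solid vector space, and $\Phi(f)=\limsup_{R\to\infty}C_R(f)/R$ is finite and sublinear on it.

*Step 1: production has no long-run cost.* For a bounded $\mathcal F_0$-measurable $m$ vector $z\ge0$ put
$$K_\ell z=\int_{-\ell}^0K(0,s)Z(s)z(\theta_s)\,ds.$$
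Suppose $Bz\in\mathcal I$. Operate the activities $Z(t)z(\theta_t)$ on $[-\ell,R]$, and add a process which supplies their inputs on $[-\ell,0]$. This gives $C_R(K_\ell z-Bz)\le C_\ell(Bz)$ for every $R$. Therefore
$$K_\ell z\in\mathcal I,\qquad\Phi(K_\ell z-Bz)=0.\tag{5}$$

*Step 2: there are events $\Omega_k\uparrow\Omega$ with $1_{\Omega_k}e\in\mathcal I$.* Taking $y(t)=\min((1-t)^+,2)\,w(t)$ in (4) shows that
$$\int_{-\infty}^0\min(-s,1)K(0,s)w(s)\,ds\in\mathcal I.\tag{6}$$
Choose an increasing sequence $0\le f^k\in\mathcal I$ for which each event $G_i=\bigcup_k\{f_i^k>0\}$ has the greatest possible probability. The $i$th component of every member of $\mathcal I$ vanishes outside $G_i$.

Let $z$ be the $j$th unit vector times the indicator of the event that $f_i^k>1/k$ for all inputs $i$ of $j$. Then $Bz\in\mathcal I$, so (5) applies. Letting $k,\ell\to\infty$, we find that $\{(t,i):\theta_t\omega\in G_i\}$ is almost surely closed. By (6) it contains the support of $Kw$, up to a null set. Condition (N.3) gives $P(G_i)=1$, and we may take $\Omega_k=\{f^k\ge e/k\}$.

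*Step 3: a supply of all goods has positive cost.* We claim that, for small $\kappa>0$, $\Phi$ has a positive infimum on the convex set
$$\mathcal C=\{f\in\mathcal I:f\ge0,\ E|(e-f)^+|<\kappa\}.$$
This set is nonempty by Step 2.

Apply Lemma 2 with $\varepsilon=1/12$, and choose $\ell$ with $P(Z(-\ell)>d/2)\le1/12$. For $f\in\mathcal C$ the event $D=\{f\ge e/2\}$ has $P(D^c)\le2\kappa$. Put $y^0(t)=w(t)1_D(\theta_t)$ on $[-\ell,0)$ and $y^0=0$ earlier. Then
$$\delta_0(y^0)\le Z(-\ell)+m\rho\int_{-\ell}^01_{D^c}(\theta_t)\,dt.$$
Continue $y^0$ by $\tilde w$ if $\delta_0(y^0)\le d$, and by zero otherwise. For $\kappa=d/(48m\rho\ell)$, Markov's inequality shows that $\delta_t(2y^0)\to0$ with probability at least $3/4$. With $\gamma=1/(2\mu m\rho)$, we have $\gamma By^0(t)\le Z(t)f(\theta_t)$ on $[-\ell,0)$.

Now let $y$ satisfy (4) with $R=k\ell$ and constant $C$. Adding an arbitrarily small multiple of $w$, we may assume $C>0$. Then
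$$w'=y+\gamma\sum_{i=1}^kS_{i\ell}y^0$$
is a plan equal to $Cw$ on a left half-line. With probability at least $1/2$, at least half of the processes $2S_{i\ell}y^0$ have defect tending to zero. On that event, convexity gives $\delta_t(4w'/(\gamma k))\to0$. Lemma 3, applied to $w'/C$, forces $\gamma k/(4C)<32$. Hence $\Phi(f)\ge\gamma/(128\ell)$.

*Step 4: separation.* Take a linear $L\le\Phi$ with $\inf_{\mathcal C}L>0$. It is positive, and $L(K_\ell z)\le L(Bz)$ by (5). By the Yosida–Hewitt theorem we can shrink the events $\Omega_k$, keeping $\Omega_k\uparrow\Omega$, and find an $\mathcal F_0$-measurable $u\ge0$ such that $L(f)=E[u\cdot f]$ for bounded $f$ vanishing outside some $\Omega_k$. Positivity gives $E[u\cdot f]\le L(f)$ for all $0\le f\in\mathcal I$. Since $1_{\Omega_k}e\in\mathcal C$ for large $k$, we have $u\ne0$.

Put $x(t)=u(\theta_t)/Z(t)$. For bounded $z\ge0$ vanishing outside some $\Omega_k$, stationarity yields
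$$E[u\cdot Bz]=L(Bz)\ge E[u\cdot K_\ell z]=E\int_0^\ell x(t)K(t,0)\cdot z\,dt.$$
Letting $\ell\to\infty$ gives $uB\ge p$. ∎

## § 4. Conservation of value

Let $v$ be a balanced plan and $(u,r)$ a price system. Put $H=V_0(w)$, so that
$$V_t(w)=\frac{Z(t)}{Y(t)}H(\theta_t).\tag{7}$$

We treat two situations together. In the first, both objects are defined on $\Omega$. In the second, they are defined on an extension, and we work on $\Omega\times\Xi\times\Xi$ with the product filtration and the invariant law
$$P(d\omega)Q_\omega(d\eta)Q_\omega(d\xi).\tag{8}$$
The prices then depend on $(\omega,\eta)$ and the plan on $(\omega,\xi)$. By causality, integrating out either copy of $\Xi$ preserves measurability at time $t$. So the presence of one copy does not change conditional expectations of functions of $\omega$ and the other copy. The law (8) need not be ergodic; only the ergodicity of these two marginals will be used.

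Prices are not assumed to be locally integrable, so the following inequality needs an approximation.

**LEMMA 4.** *Let $y\ge0$ have finite $Z_y$ and satisfy $By\le Ky$ on $[0,\infty)$. Suppose that its restriction to $(-\infty,t]$ is $\mathcal F_t$-measurable for every $t\ge0$. Put $p(s)=p(\theta_s)/Y(s)$. Then, for $0\le t<t'$,*
$$E_t\Big[V_{t'}(y)+\int_t^{t'}\big\{x\cdot(Ky-By)+(xB-p)\cdot y\big\}\,ds\Big]\le V_t(y).$$

**PROOF.** On $[t,t']$ we have $|y|\le b:=m\rho Z_y(t)e^{m\rho(t'-t)}$. Divide this interval at points $t_k$ into steps of length $h$. Put $A(s)=\rho bh\,e^{m\rho(s-t)}$. Let $y_h=y$ before $t$ and $y_h=(y-Ae)^+$ afterwards. Since $\beta A(s)=\mu(bh+m\int_t^sA)$, Lemma 1 gives
$$By_h(s)\le f_k(s):=\int_{-\infty}^{t_k}K(s,s')y_h(s')\,ds'\qquad(t_k\le s\le t_{k+1}).$$
Now $V_{t_k}(y_h)=E_{t_k}\int_{t_k}^\infty x\cdot f_k$. On $[t_k,t_{k+1}]$ split the integrand into three nonnegative terms:
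$$x\cdot f_k=x\cdot(f_k-By_h)+(xB-p)\cdot y_h+p\cdot y_h .$$
By the definition of $p$,
$$E_{t_k}\Big[\int_{t_k}^{t_{k+1}}p\cdot y_h+\int_{t_{k+1}}^\infty x\cdot f_k\Big]\ge E_{t_k}V_{t_{k+1}}(y_h).$$
Iterate over $k$, let $h\to0$, and apply Fatou's lemma. ∎

**LEMMA 5.** *Almost surely, no nonzero plan $y$ has $V_t(y)=0$ for almost every $t\le0$.*

**PROOF.** A nonnegative random variable vanishes almost surely where its conditional expectation vanishes. By Fubini's theorem, almost every sample point therefore has the following two properties, for almost all $s<t$ and all $j$:

* if $(x(s)B(s))_j=0$, then $\int_s^\infty(x(t')K(t',s))_j\,dt'=0$;
* if $\pi_j(s-t,\theta_t\omega)=0$, then $\int_t^\infty(x(t')K(t',s))_j\,dt'=0$.

By the first property, $J=\{(t,i):x_i(t)=0\}$ is closed. If $y$ is as in the statement, the second property shows that $J$ contains, up to a null set, the support of $K(y1_{(-\infty,0]})$. Since $y1_{(-\infty,0]}$ is a nonzero plan, (N.3) gives $x=0$ a.e. This has probability zero, by ergodicity and $u\ne0$. ∎

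We need Atkinson's recurrence theorem [1]. Let $\theta$ preserve a probability, and let the Birkhoff sums $s_k$ of an integrable function satisfy $s_k/k\to0$ a.s. Then, for each event $G$ and each $\varepsilon>0$, almost every point of $G$ returns to $G$ at infinitely many times $k$ with $|s_k|<\varepsilon$. The nonergodic case follows by ergodic decomposition.

**LEMMA 6.** *Suppose $Er\le E|v|$. Take $d$ and $\tilde w$ from Lemma 2, and put $q=P(\delta_t(2\tilde w)\to0\mid\mathcal F_0)$. For every $M>0$, we have $qH\le2M$ on the event*
$$\int_{\{s<0:\ |\pi(s)|>M\}}|w(s)|\,ds\le d.\tag{9}$$

**PROOF.** Work on this $\mathcal F_0$-measurable event. The history $y'=w1_{\{s<0,\ |\pi(s)|\le M\}}$ has defect at most $d$ and value at most $M$. By Lemma 4, the nonnegative supermartingale $V_k(y'+\tilde w)$ has a limit $V_\infty$ with $E_0V_\infty\le M$.

Put $H_b=\int_{-\infty}^0\min(\pi(s),be)\cdot w(s)\,ds$, so that $H_b\uparrow H$ as $b\to\infty$. Then
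$$V_k(\tilde w)\ge\frac{Z(k)}{2Y(k)}\big(H_b(\theta_k)-b\,\delta_k(2\tilde w)\big).$$
For $a,\varepsilon>0$, almost every point of $\{H_b>a\}$ returns to this set at infinitely many times $k$ with $Z(k)/Y(k)>1-\varepsilon$. This follows from Poincaré recurrence if $Er<E|v|$, and from Atkinson's theorem if $Er=E|v|$. Hence $V_\infty\ge H/2$ wherever $\delta_t(2\tilde w)\to0$. Taking conditional expectations proves the lemma. ∎

**THEOREM 3.** *We always have $E|v|\le Er$. If equality holds, then $0<H<\infty$, $V_t(w)=H$ a.s. for every $t$, and (2) holds.*

**PROOF.** Assume $Er\le E|v|$. As $M\to\infty$, the events (9) exhaust the space. Also $P(q>0)\ge1-\varepsilon$, where $\varepsilon$ is arbitrary. Thus $H<\infty$ by Lemma 6.

By Lemma 4, $H=0$ implies $H(\theta_t)=0$ for $t>0$. The event $\{H=0\}$ is therefore invariant modulo null sets, and Lemma 5 shows that it is null.

Recall that, for finite measurable $f$,
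$$E\big(f(\theta_t)-f\big)^+=E\big(f(\theta_t)-f\big)^-.\tag{10}$$
This is clear for bounded $f$, and follows in general by truncation and monotone convergence. For $t>0$, Lemma 4 gives $E[V_t(w)/H]\le1$. By (7), both sides of (10) are then finite for $f=\log H$, and
$$E\log\big(V_t(w)/H\big)=t(E|v|-Er)\ge0.$$
Jensen's inequality forces $Er=E|v|$ and $V_t(w)=H$. A shift gives the same identity for $t<0$. Finally, the nonnegative integral in Lemma 4 must vanish, which gives (2) by stationarity. ∎

## § 5. Duality theorems for the stationary programs

Take the extension and balanced plan of Theorem 1, with the prices of Theorem 2. We remove the randomization by comparing conditionally independent copies, as in Furstenberg's relatively independent joinings.

On the space (8) write $H=H(\eta,\xi)$, suppressing $\omega$, and write $Y=Z^\eta$, $Z=Z^\xi$. Theorem 3 gives
$$H(\theta_t)=H\,Z^\eta(t)/Z^\xi(t).\tag{11}$$
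Further copies $\eta',\xi'$ are also taken independently with law $Q_\omega$.

**LEMMA 7.** *There are a positive function $c(\omega,\eta)$ and a constant $C$ such that, almost surely,*
$$H(\eta,\xi)\ge c(\omega,\eta),\qquad \frac{H(\eta,\xi)H(\eta',\xi')}{H(\eta,\xi')H(\eta',\xi)}\le C.$$

**PROOF.** Put $\alpha=\lambda/2$. Consider the plans $y$ which vanish after time 0 and satisfy $Z_y(0)=1$ and $Z_y(s)\le e^{\alpha s}$ for $s\le0$. They form a weakly compact subset of $L^1$, since $y_j(s)\le\rho e^{\alpha s}$. Let $\chi(\omega,\eta)$ be the infimum of $\int_{-\infty}^0e^tV_t(y)\,dt$ over this set. The functional is weakly lower semicontinuous, so $\chi>0$ a.s. by Lemma 5. The projection theorem makes $\chi$ universally measurable; we replace it by an almost surely positive Borel minorant.

Call $t$ a *record time* if $Z(s)\le Z(t)e^{-\alpha(t-s)}$ for all $s\le t$. At such a time, $w(t+\cdot)/Z(t)$, stopped at 0, is one of the above plans for $\theta_t\omega$. Its value at almost every negative time is $HY(t)/Z(t)$. Thus
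$$\chi(\theta_t)Z(t)\le HY(t)\quad\text{at every record time.}\tag{12}$$

Choose $\chi_0>0$ with $m\rho P(\chi<\chi_0)<\lambda-\alpha$. For $t\le0$ put
$$b(t)=m\rho\int_t^01_{\{\chi<\chi_0\}}(\theta_s)\,ds,\qquad F(t)=\max_{s\le t}\big(\log Z(s)-\alpha s\big).$$
The function $F$ is $m\rho$-Lipschitz and locally constant outside the closed set of record times. Let $\tau$ be the supremum of the record times $t\le0$ with $\chi(\theta_t)\ge\chi_0$. Then
$$0\le F(0)\le F(t)+b(t)\qquad(\tau\le t\le0).$$
The right side tends to $-\infty$ as $t\to-\infty$, so $\tau$ is finite. Using (12) and continuity at $\tau$, we obtain
$$\log H\ge\log\chi_0-\sup_{t\le0}\big(\log Y(t)-\alpha t+b(t)\big).$$
The supremum is finite by the ergodic theorem and does not depend on $\xi$. This proves the first inequality.

For the second, note that Lemma 6 gives $H\le4M$ whenever
$$q\ge\tfrac12,\qquad Z(-\ell)\le\tfrac d2,\qquad m\rho\,\operatorname{Leb}\{s\in[-\ell,0]:|\pi(s)|>M\}\le\tfrac d2 .$$
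The first two conditions depend only on $(\omega,\xi)$, and the third only on $(\omega,\eta)$. We can make all three as probable as we wish by choosing successively $\varepsilon$ in Lemma 2, then $\ell$, then $M$. Together with the first inequality, this gives an event $G$ in the extension, of probability greater than $3/4$, such that $H$ lies between two positive constants whenever $(\omega,\eta)$ and $(\omega,\xi)$ belong to $G$.

By ergodicity of the extension, the orbit of each of the four copies spends a proportion greater than $3/4$ of its time in $G$. All four are therefore in $G$ on a set of times of positive measure. At almost all such times the ratio in the statement is bounded by a fixed constant. By (11), that ratio is invariant under the flow. ∎

**THEOREM 4.** *The original space $\Omega$ carries a balanced plan of growth rate $\lambda$.*

**PROOF.** Define
$$D(\xi,\xi')=\int\log\frac{H(\eta,\xi)}{H(\eta,\xi')}\,Q_\omega(d\eta),\qquad \frac1{a(\xi)}=\int e^{D(\xi,\xi')}\,Q_\omega(d\xi').$$
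By Lemma 7, the first integrand has essential oscillation at most $\log C$. Hence $D$ is finite, and $e^{D(\xi,\xi')}\le CH(\eta,\xi)/c(\omega,\eta)$ for almost every $\eta$. It follows that $0<a<\infty$. By causality, $a$ is $\mathcal F_0\otimes\Xi_0$-measurable.

The identity $D(\xi,\xi')+D(\xi',\xi'')=D(\xi,\xi'')$ gives
$$a(\xi')=a(\xi)e^{D(\xi,\xi')},\qquad\int a\,dQ_\omega=1.$$
For each $t$, the shift carries $Q_\omega$ to $Q_{\theta_t\omega}$ almost surely. So (11) yields $D(\theta_t)=D+\log Z^{\xi'}(t)-\log Z^\xi(t)$. Consequently $a(\theta_t)$ is proportional to $aZ(t)$ as a function of $\xi$, and normalization gives
$$a(\theta_t)=\frac{aZ(t)}{\bar Z(t)},\qquad\bar Z(t)=\int aZ(t)\,dQ_\omega.\tag{13}$$

Put $\bar w=\int aw\,dQ_\omega$ and $\bar v=\int av\,dQ_\omega$. The constraints are linear, so $\bar w$ is a plan, with $Z_{\bar w}=\bar Z$ and $\bar Z(0)=1$. The vector $\bar v$ is $\mathcal F_0$-measurable by causality, and (13) gives $\bar w(t)=\bar Z(t)\bar v(\theta_t)$. Thus $\bar Z(t)=\exp\int_0^t|\bar v(\theta_s)|\,ds$. Finally, (13) and (10) with $f=\log a$ show that
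$$E|\bar v|=E\log\bar Z(1)=E\log Z(1)=\lambda.\qquad∎$$

The preceding results combine into the main theorem.

**THEOREM 5.** *Let the coefficients be stationary and ergodic as in § 1, and assume (N.1)–(N.4).*

(a) *Over the balanced plans $v$ and the price systems $(u,r)$ on $\Omega$,*
$$\max E|v|=\lambda=\min Er,$$
*and both extrema are attained.*

(b) *Every balanced plan of growth rate $\lambda$ belongs to a von Neumann equilibrium. In particular, an equilibrium exists on $\Omega$. At its prices, every adapted continuation $y$ of an $\mathcal F_0$-measurable history, with $Z_y$ finite and $By\le Ky$ on $[0,\infty)$, satisfies $E_tV_{t'}(y)\le V_t(y)$ for $0\le t<t'$.*

(c) *For any two balanced plans of growth rate $\lambda$, there is a finite positive random variable $H$ with $Z'(t)/Z(t)=H/H(\theta_t)$ a.s. for every $t$. Thus $\log Z'(t)-\log Z(t)$ is bounded in probability, uniformly in $t$.*

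**PROOF.** Theorems 1 and 4 give the maximum in (a), and Theorems 2 and 3 give the minimum.

For (b), take the prices of Theorem 2. Since $Y=Z$, Theorem 3 and (7) show that $H$ is invariant, and hence a positive constant. Divide $u$ by this constant. Then (2) follows from Theorem 3, and the last assertion is Lemma 4.

For (c), apply Theorem 3 to the second plan and the equilibrium prices of the first. ∎

Condition (N.3) cannot be omitted, even under perfect foresight.

**EXAMPLE.** Divide the line into unit intervals $I_k$ with a uniformly distributed phase. Let $n=m=2$ and let $B$ be the identity. Put $K(t,s)=M_k$ for $t\in I_k$, $s\in I_{k-1}$, and $K=0$ otherwise. Here $M_k$ is the product of a uniformly chosen permutation matrix and $\operatorname{diag}(a_k,b_k)$, with $a_k,b_k$ uniform on $\{2,4\}$. All choices are independent. Then (N.1), (N.2) and (N.4) hold, with $\lambda=E\log a_0$.

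Suppose a balanced plan has rate $\lambda$, and put $y_k=\int_{I_k}w$. Then $y_k\le M_ky_{k-1}$. The number of positive components of $y_k$ is stationary and nonincreasing, so it is constantly 1 or constantly 2.

In the first case, the position of the positive component is a stationary function of the matrices. Its values at times 0 and $k$ determine the product of the intervening permutations. This is impossible: those two values can be approximated by functions of finitely many matrices near 0 and $k$, whereas changing one permutation in the middle changes the product.

In the second case, put $\Pi_k=y_{k,1}y_{k,2}$. Then $k^{-1}\log\Pi_k\to2\lambda$ in probability. The stationary nonnegative variables $\log(a_kb_k\Pi_{k-1}/\Pi_k)$ have averages tending to zero, so they vanish, and $y_k=M_ky_{k-1}$. The stationary sequence $|\log(y_{k,1}/y_{k,2})|$ is then the modulus of a nondegenerate random walk with a random starting point. This contradicts the central limit theorem. Hence no balanced plan attains $\lambda$.

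The theorem of [4] allows general convex technology cones, and so is not contained in Theorem 5. In the form stated in [2], it requires that each good can be converted into a fixed positive amount of all goods within a fixed number of steps. For technologies satisfying Levinson's condition (N.2), Theorem 5 replaces that requirement by (N.3) and (N.4), and covers continuous time and infinite memory.
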